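# How Many Projections Does Componentwise Relative Accuracy Cost in the Nonnegative Split Feasibility Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study consistent multiple-sets split feasibility problems in which the matrix is nonnegative and the sets are arbitrary compact convex subsets of the nonnegative orthants. Every constraint must be met in every component to within a relative error $\varepsilon$, apart from a small absolute floor $\delta$. Let $n$ be the sum of the dimensions of the spaces of all the sets. We give a simultaneous algorithm, based on separable Bregman projections, that achieves this in $\min\{n,\sqrt{n/\varepsilon}\}$ rounds, up to a power of $\log(n/(\varepsilon\delta))$. A round consists of one projection onto each set and one product each with the matrix and its transpose. Other arithmetic is not counted. For $\delta\le\varepsilon/n$ we prove a lower bound that matches, up to the logarithmic factor, for all deterministic projection methods. It holds already for one packing set, one covering set and the identity matrix. A weaker polynomial lower bound holds for randomized and massively parallel projection methods.

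## 1 Introduction

This introduction recalls the multiple-sets split feasibility problem, defines the accuracy that we require, and describes our results and their relation to earlier work. Censor, Elfving, Kopf and Bortfeld [8] introduced the problem as a model for intensity-modulated radiation therapy (IMRT) and left the cost of solving it unexamined. We determine this cost, up to logarithms and for deterministic methods, when errors are measured as a percentage of each component. Throughout, cost means the number of projections and matrix-vector products. Our algorithm also performs expensive auxiliary computations, and we make no claim about its running time.

### 1.1 The multiple-sets split feasibility problem

Let $C_1,\dots,C_t\subseteq R^N$ and $Q_1,\dots,Q_r\subseteq R^M$, with $t,r\ge1$, be nonempty closed convex sets, and let $A$ be an $M\times N$ matrix. The problem is to find

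$$x^*\in\cap_{i=1}^tC_i\ \text{ with }\ Ax^*\in\cap_{j=1}^rQ_j. \tag{1}$$

It is *consistent* if such a point exists. The case $t=r=1$ goes back to Censor and Elfving [7] and Byrne [5]. The algorithms of [8] minimize a proximity function made of Euclidean or Bregman distances to the sets. Recent developments of this approach, including an $O(1/k)$ bound when the proximity function is convex, are in Censor and Dey [6] and Dey, Gibali and Reich [10].

We assume throughout that $A$ has nonnegative entries and that a vector $u>0$ is known for which

$$Au>0,\qquad C_i\subseteq[0,u],\qquad Q_j\subseteq[0,Au],\qquad\text{for all }i,j. \tag{2}$$

If the sets are bounded subsets of the nonnegative orthants and $A$ has no zero row, then every large enough $u$ will do. Inequalities, products, quotients and absolute values of vectors are taken componentwise, and $\mathbf 1$ is the vector of ones. Put

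$$n:=tN+rM,\qquad S:=C_1\times\cdots\times C_t\times Q_1\times\cdots\times Q_r\subseteq R^n,$$

and let $G$ be the $n\times N$ matrix with $Gx=(x,\dots,x,Ax,\dots,Ax)$. Then (1) reads $Gx^*\in S$.

### 1.2 Componentwise relative accuracy

A proximity function adds up absolute errors. It can be small while a small component, such as the dose in a sensitive organ, is wrong by a large factor. We use the following criterion instead.

**Definition 1** *A vector $x\ge0$ is an **$(\varepsilon,\delta)$-solution** of (1) if there is a $z\in S$ such that*

$$|z-Gx|\le\varepsilon\,Gx+\delta\,Gu. \tag{3}$$

The floor $\delta$ takes care of components that vanish at a solution. It will enter the cost only through its logarithm, so it may be tiny and the bound $u$ may be crude.

### 1.3 Projection methods and their cost

A projection method may use a different Bregman distance for each set [7] and may change it at each step. The next definition allows for all such choices.

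**Definition 2** *A **projection** onto one of the sets returns the minimizer over that set of a function $F$ chosen by the method. Here $F$ is a lower semicontinuous function from the corresponding box in (2) into $(-\infty,+\infty]$, finite in the interior of the box and strictly convex on its domain. A **projection method** learns about the sets only through projections. Unless stated otherwise, a **round** consists of one projection onto each set, one product with $A$ and one product with $A^T$.*

Our main result concerns consistent problems satisfying (2), with $0<\varepsilon\le1/2$ and $0<\delta\le\varepsilon/n$. Up to a power of $\log(n/(\varepsilon\delta))$, the worst-case number of rounds that a deterministic projection method needs for an $(\varepsilon,\delta)$-solution is

$$\min\{n,\sqrt{n/\varepsilon}\}. \tag{4}$$

The upper bound, Theorem 5, holds for any number of sets. It needs no interior point, no error bound and no information on the spectrum of $A$.

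The lower bound, Theorem 11, uses $A=I$, one packing set and one covering set. A *packing set* is a closed convex subset of $[0,1]^N$ that contains, along with any point, all smaller points of the cube. A *covering set* is defined likewise with larger points. For the same class, Theorem 12 shows that randomized methods with polynomially many parallel projections still need order $(N/\log N)^{1/3}$ rounds when $\varepsilon=1/2$ and $\delta\le1/N$.

### 1.4 Earlier work

Relative accuracy has been studied mainly for explicitly given linear packing and covering constraints. For these, Luby and Nisan [17] and Young [24] obtained *width-independent* algorithms, whose iteration count is polylogarithmic in the problem size for fixed $\varepsilon$. Diakonikolas and Kornowski [11] recently proved nearly tight bounds for packing and covering programs accessed through matrix-vector products. Our lower bounds show that polylogarithmic counts are impossible when packing and covering sets are accessed through projections.

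For general convex sets, cutting-plane methods use order $n$ oracle calls up to logarithms, see Lee, Sidford and Wong [15]. Price-directive decomposition uses order $n/\varepsilon^2$ steps for $n$ coupling constraints, again up to logarithms, see Grigoriadis and Khachiyan [12]. For problems of packing type, Bienstock and Iyengar [3] and Nesterov [20] have bounds that grow at least like $\sqrt n/\varepsilon$. The methods of Sherman [21] and Jambulapati and Tian [13] control absolute errors in the maximum norm, and applied directly to (3) they give bounds proportional to $1/\delta$. We know of no earlier bound for (3) that is sublinear in $n$ and polylogarithmic in $1/\delta$ for arbitrary convex sets in both spaces.

Several of our tools are borrowed.

- The entropic step and its analysis follow Byrne's treatment of the simultaneous multiplicative algebraic reconstruction technique [4], with a multiplier inserted as in Wang and Banerjee [22].
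- The multiplier is chosen by a softened center-of-gravity method, see [2, 19]. Its analysis uses a change of measure familiar from Bayesian regret bounds [14].
- The truncated quadratic in our Bregman function was suggested by pathwise proofs of martingale maximal inequalities [1].
- The lower bounds use resisting oracles [19], the reweighting idea of Cohen *et al.* [9], and the hiding of constraints behind slack, as in Nemirovski [18] and Woodworth and Srebro [23].

## 2 A Projection Algorithm for Componentwise Relative Accuracy

### 2.1 The algorithm

Let $0<\varepsilon,\delta\le1/2$ and fix the parameters

$$J:=\lceil\log_2(1+1/\delta)\rceil,\qquad H:=2^J,\qquad\eta:=\varepsilon/J,\qquad L:=\log(24H/\eta),$$

$$\Lambda:=100L,\qquad T:=\left\lceil10\Lambda\min\{n,\sqrt{n/\eta}\}\right\rceil,\qquad R:=\eta T/24. \tag{5}$$

Note that $L\ge3+\log H$. The algorithm runs in $J$ phases. Each phase receives a reference vector $v\ge2^{1-J}u$ and works in the units that $v$ defines:

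$$c:=Gv,\qquad P:=\operatorname{diag}(c)^{-1}G\operatorname{diag}(v),\qquad W:=\{\mathbf 1+z/c\mid z\in S\}. \tag{6}$$

Then $P\ge0$, $P\mathbf 1=\mathbf 1$ and $W\subseteq[1,H]^n$. In this section $i$ indexes the rows of $P$ and $j$ its columns. The column sums $\pi_j:=\sum_iP_{ij}$ are positive and add up to $n$.

We write $D_f$ for the Bregman distance of $f$ and $KL$ for the Kullback-Leibler distance (see the Appendix). With $s_+:=\max\{s,0\}$, define, for a set $I$ of row indices,

$$h(s):=\frac{(R-s)_+^2}{2R},\qquad f_I(w):=-\Lambda\sum_{i=1}^n\log w_i+\sum_{i\notin I}h(w_i). \tag{7}$$

The logarithmic term will ensure that the result of a phase provides good units for the next one. The term $h$ will limit the number of components that ever become large.

**Algorithm 3 (One phase)**

**Initialization:** *Let $\xi^0=\mathbf 1\in R^N$, $y^0=\mathbf 1\in R^n$, $w^0=100\cdot\mathbf 1\in R^n$ and $I_0=\emptyset$. Let $\mu_0(\gamma)=2^{-n}e^{-\|\gamma\|_1}$ for $\gamma\in R^n$.*

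**Iterative step:** *For $k=0,\dots,T-1$, let $\gamma^k$ be the barycenter of $\mu_k$. For a trial value $\theta\ge0$, let $\xi_j(\theta)$ be the point of $[1,H]$ nearest to*

$$\xi_j^k\exp\Big(\frac1{\pi_j}\sum_{i=1}^nP_{ij}\big(\log(w_i^k/y_i^k)+\theta\gamma_i^k\big)\Big). \tag{8}$$

*Put $y(\theta)=P\xi(\theta)$ and*

$$w(\theta)=\operatorname*{argmin}_{w\in W}\Big\{KL(w,y(\theta))+D_{f_{I_k}}(w,w^k)+\theta\langle\gamma^k,w\rangle\Big\}. \tag{9}$$

*With $\varphi(\theta)=\langle\gamma^k,w(\theta)-y(\theta)\rangle$, use the bisection of Lemma 7 to find a $\theta$ such that*

$$\varphi(\theta)\le R\qquad\text{and}\qquad\theta\varphi(\theta)\ge0. \tag{10}$$

*Denote the vectors obtained for this $\theta$ by $\xi^{k+1},y^{k+1},w^{k+1}$, and set*

$$d^{k+1}=w^{k+1}-y^{k+1},\qquad I_{k+1}=I_k\cup\{i\mid w_i^{k+1}\ge R\},$$

$$\mu_{k+1}(\gamma)=\mu_k(\gamma)\exp\Big(-\big(2-\langle\gamma,d^{k+1}\rangle/R\big)_+\Big). \tag{11}$$

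**Output:** *A convex combination $(\bar\xi,\bar w)$ of the pairs $(\xi^k,w^k)$, $1\le k\le T$, that minimizes $\|\bar w-P\bar\xi\|_\infty$.*

The function minimized in (9) differs by an affine function from $\sum_iw_i\log w_i+f_{I_k}(w)$, whose gradient maps the open positive orthant onto $R^n$. Thus (9) is a Bregman projection. The function is separable and $W$ is a product, so (9) splits into one projection onto each of the given sets. A trial value of $\theta$ therefore costs one round. The barycenters and the final linear program involve neither the sets nor $A$.

**Algorithm 4**

**Initialization:** *Let $v^0=u$.*

**Iterative step:** *For $l=0,\dots,J-1$, run Algorithm 3 with $v=v^l$ and put*

$$x^l=v^l(\bar\xi-\mathbf 1),\qquad z^l=(Gv^l)(\bar w-\mathbf 1),\qquad v^{l+1}=(v^l+x^l)/2. \tag{12}$$

**Output:** *$\hat x=(2^J-1)^{-1}\sum_l2^lx^l$ and $\hat z=(2^J-1)^{-1}\sum_l2^lz^l$.*

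Since $x^l\ge0$, we have $v^l\ge2^{-l}u$, as each phase requires.

### 2.2 Convergence analysis

**Theorem 5** *Let $A$ be nonnegative, let (2) hold, let (1) be consistent and let $0<\varepsilon,\delta\le1/2$. Then Algorithm 4 returns an $(\varepsilon,\delta)$-solution $\hat x$, together with a point $\hat z\in S$ that verifies (3), after*

$$O\Big(\min\{n,\sqrt{n/\varepsilon}\}\,\log^{7/2}\frac n{\varepsilon\delta}\Big) \tag{13}$$

*rounds. The implied constant is absolute.*

We first analyze a single phase. Fix a solution $x^*$ and put

$$\xi^*:=\mathbf 1+x^*/v\in[1,H]^N,\qquad w^*:=P\xi^*=\mathbf 1+Gx^*/c\in W.$$

In Lemmas 6–9 we assume that

$$\sum_{i=1}^nw_i^*\le100n. \tag{14}$$

We show afterwards that (14) passes from each phase to the next. Define

$$E_k(\xi):=\sum_{i,j}P_{ij}\,KL\big(\xi_j,\ \xi_j^kw_i^k/y_i^k\big),$$

$$V_k:=E_k(\xi^*)+D_{f_{I_k}}(w^*,w^k)+\sum_{i\in I_k}h(w_i^*). \tag{15}$$

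All terms in (15) are nonnegative.

**Lemma 6** *We have $V_0\le6\Lambda n$. If step $k$ is carried out with any $\theta\ge0$, whether or not (10) holds, then*

$$V_{k+1}+KL(w^{k+1},y^{k+1})+\theta\varphi(\theta)\le V_k. \tag{16}$$

**Proof.** Since $\sum_j\pi_j\xi_j^*=\sum_iw_i^*\le100n$,

$$E_0(\xi^*)=\sum_j\pi_jKL(\xi_j^*,100)\le100n\log H+100n.$$

On $[0,\infty)$ we have $-1\le h'\le0$, so the terms involving $h$ contribute at most $\sum_i|w_i^*-100|\le200n$ to $V_0$. These two bounds add up to at most $\Lambda n$. Because $w^*\ge\mathbf 1$, the logarithmic terms contribute

$$\Lambda\sum_i\Big(\frac{w_i^*}{100}-\log\frac{w_i^*}{100}-1\Big)\le\Lambda n\log100\le5\Lambda n.$$

This proves the first claim.

Now abbreviate $\xi^{k+1},y^{k+1},w^{k+1},\gamma^k,f_{I_k}$ to $\xi,y,w,\gamma,f$. By (8), $\xi$ minimizes the separable function $E_k(\cdot)-\theta\langle\gamma,P\,\cdot\rangle$ over $[1,H]^N$. Inequality (28) in the Appendix and $E_k(\xi)\ge0$ give

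$$\sum_j\pi_jKL(\xi_j^*,\xi_j)\le E_k(\xi^*)+\theta\langle\gamma,y-w^*\rangle. \tag{17}$$

Expanding the definition of $E_{k+1}$, and using $P\xi^*=w^*$ and $P\xi=y$, we find

$$E_{k+1}(\xi^*)=\sum_j\pi_jKL(\xi_j^*,\xi_j)+KL(w^*,w)-KL(w^*,y). \tag{18}$$

Applying (28) to (9) and dropping $D_f(w,w^k)\ge0$ gives

$$KL(w^*,w)-KL(w^*,y)+D_f(w^*,w)+KL(w,y)\le D_f(w^*,w^k)+\theta\langle\gamma,w^*-w\rangle. \tag{19}$$

Together, (17)–(19) yield

$$E_{k+1}(\xi^*)+D_f(w^*,w)+KL(w,y)+\theta\varphi(\theta)\le E_k(\xi^*)+D_f(w^*,w^k).$$

If $i\in I_{k+1}\setminus I_k$, then $h(w_i)=h'(w_i)=0$, so $D_h(w_i^*,w_i)=h(w_i^*)$. Adding $i$ to the index set thus only moves this quantity from the second term of (15) to the third. This proves (16). ■

As long as the accepted steps satisfy (10), it follows that

$$V_k+\sum_{s=1}^kKL(w^s,y^s)\le6\Lambda n. \tag{20}$$

**Lemma 7** *In each step, a value of $\theta$ satisfying (10) is found with $O(\log(n/(\varepsilon\delta)))$ trials.*

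**Proof.** Put $\theta_{\max}:=6\Lambda n/R$. By (16) and (20), $\varphi(\theta_{\max})\le R$. We try $0$ and $\theta_{\max}$ first. If both are rejected, then $\varphi(0)>R$ and $\varphi(\theta_{\max})<0$. We then bisect, keeping $\varphi>R$ at the left endpoint and $\varphi<0$ at the right endpoint, until a midpoint has $0\le\varphi\le R$. It remains to bound the Lipschitz constant of $\varphi$.

By (8), each $\log\xi_j(\theta)$ is $\|\gamma^k\|_\infty$-Lipschitz in $\theta$. Since $P\ge0$, so is each $\log y_i(\theta)$. Hence $y(\theta)$ has Euclidean Lipschitz constant at most $\sqrt nH\|\gamma^k\|_\infty$.

Up to an additive constant, the function in (9) depends on $\theta$ only through the term $\langle\theta\gamma^k-\log y(\theta),w\rangle$, and it is $(1/H)$-strongly convex on $W$. Hence $w(\theta)$ has Lipschitz constant at most $2\sqrt nH\|\gamma^k\|_\infty$. It follows that $\varphi$ has Lipschitz constant at most $3\sqrt nH\|\gamma^k\|_1^2$.

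Let $Z_k:=\int\mu_k$. Since $\|d^s\|_\infty\le H$, Jensen's inequality for the probability density $\mu_0$ gives $Z_k\ge\exp(-T(2+nH/R))$. Jensen's inequality for $\mu_k/Z_k$, together with $\mu_k\le\mu_0$, then gives

$$\|\gamma^k\|_1\le2\log\Big(Z_k^{-1}\int e^{\|\gamma\|_1/2}\mu_0(\gamma)\,d\gamma\Big)=2\log\frac{2^n}{Z_k}\le2n+2T(2+nH/R).$$

So $\theta_{\max}$, $1/R$ and the Lipschitz constant are all polynomially bounded in $n/(\varepsilon\delta)$. The values of $\varphi$ at the two endpoints always differ by more than $R$, and the claim follows. ■

The next lemma says that the residuals $d^k$ are effectively confined to few components. Put

$$\sigma_i^2:=\sum_{k=1}^T(d_i^k)^2,\qquad\kappa:=\sum_{i=1}^n\min\{1,\sigma_i^2/R^2\}.$$

**Lemma 8** $\kappa\le\min\{n,\ 40\Lambda n/R\}$.

**Proof.** The bound $\kappa\le n$ is clear. By convexity, $h(s)\ge R/2-s$. Together with (14), (15) and (20) this gives

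$$|I_T|\le2(6\Lambda n+100n)/R\le14\Lambda n/R.$$

If $i\notin I_T$ and $1\le k\le T$, then $w_i^k<R$, so $\max\{w_i^k,y_i^k\}\le2\max\{R,|d_i^k|\}$. By (29) in the Appendix,

$$KL(w_i^k,y_i^k)\ge(R/4)\min\{1,(d_i^k)^2/R^2\}.$$

Summing over $k$ and over $i\notin I_T$, and using (20), shows that these indices contribute at most $24\Lambda n/R$ to $\kappa$. ■

**Lemma 9** *The output of Algorithm 3 satisfies*

$$\|\bar w-P\bar\xi\|_\infty\le\eta\qquad\text{and}\qquad\sum_{i=1}^nw_i^*/\bar w_i\le14n. \tag{21}$$

**Proof.** We estimate $Z_T=\int\mu_T$ from both sides. Each $\mu_k$ is log-concave, and by (10) its barycenter lies in $\{\gamma\mid\langle\gamma,d^{k+1}\rangle\le R\}$. By Lemma 13 in the Appendix, this set carries mass at least $Z_k/e$. The factor in (11) is at most $1/e$ on this set and at most $1$ elsewhere. Therefore $Z_{k+1}\le(1-e^{-1}+e^{-2})Z_k\le e^{-1/4}Z_k$, and

$$Z_T\le e^{-T/4}. \tag{22}$$

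Suppose that the first inequality in (21) fails. Then the convex hull of $d^1,\dots,d^T$ misses the cube $[-\eta,\eta]^n$. By separation there is a vector $a$ with $\|a\|_1=1$ and $\langle a,d^k\rangle\ge\eta$ for all $k$.

Define $s\in R^n$ by $s_i:=R/\max\{R,\sigma_i\}$, and substitute $\gamma=(3R/\eta)a+sg$ in the integral $Z_T$, with $g\in R^n$ as the new variable. Write $X_k:=\langle sg,d^k\rangle/R$. Then

$$\|\gamma\|_1\le3R/\eta+\|g\|_1,\qquad\big(2-\langle\gamma,d^k\rangle/R\big)_+\le(-1-X_k)_+\le X_k^2/4.$$

Under the density $\mu_0$, the components of $g$ are independent with mean $0$ and variance $2$. The mean of $\sum_kX_k^2$ is therefore $2\sum_is_i^2\sigma_i^2/R^2=2\kappa$. Jensen's inequality gives

$$Z_T\ge\Big(\prod_is_i\Big)\exp(-3R/\eta-\kappa/2). \tag{23}$$

At most $\kappa$ of the $s_i$ differ from $1$, and each of these satisfies $1/s_i\le H\sqrt T/R\le e^L$. Since $3R/\eta=T/8$, comparing (22) with (23) gives $T/8\le\kappa(L+1/2)$. Hence $T\le10\kappa L=\kappa\Lambda/10$.

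By Lemma 8 and $R=\eta T/24$, this implies both $T\le\Lambda n/10$ and $T^2\le96\Lambda^2n/\eta$, which contradicts (5). The first inequality in (21) follows.

For the second, (15) and (20) show that the ratios $\rho_i=w_i^*/w_i^k$ satisfy $\sum_i(\rho_i-\log\rho_i-1)\le6n$. Since $\rho-\log\rho-1\ge\rho/2-\log2$, we get $\sum_iw_i^*/w_i^k\le14n$ for every $k$. The left-hand side is convex in $w^k$, so the bound passes to $\bar w$. ■

**Proof of Theorem 5.** In the first phase $w^*\le2\cdot\mathbf 1$, so (14) holds. Suppose that it holds in some phase, and put $\bar y:=P\bar\xi\ge\mathbf 1$. By (21), $\bar w\le2\bar y$. By (12), the next phase has $c\bar y/2$ in place of $c$. Its vector $w^*$ is therefore

$$\mathbf 1+2(w^*-\mathbf 1)/\bar y\le\mathbf 1+4w^*/\bar w,$$

and by (21) its components add up to at most $57n$. Thus (14) holds in all phases.

Consequently $x^l\ge0$, $z^l\in S$ and $|z^l-Gx^l|\le\eta Gv^l$ for every $l$. In particular $\hat x\ge0$ and $\hat z\in S$. The recursion (12) gives

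$$2^lv^l=u+\sum_{l'<l}2^{l'}x^{l'}\le u+(2^J-1)\hat x.$$

It follows that

$$|\hat z-G\hat x|\le\frac{\eta}{2^J-1}\sum_{l=0}^{J-1}2^lGv^l\le\eta J\Big(G\hat x+\frac{Gu}{2^J-1}\Big)\le\varepsilon G\hat x+\delta Gu.$$

There are $JT$ steps, each costing the number of rounds given by Lemma 7. One further round per phase computes $c$ and the $\pi_j$. Both $J$ and $\Lambda$ are $O(\log(n/(\varepsilon\delta)))$, and (13) follows from (5). ■

**Remark 10** *Consistency need not be known in advance. Run the algorithm for at most the number of rounds in (13). If it has not produced a pair $(\hat x,\hat z)$ satisfying (3) by then, problem (1) is inconsistent.*

## 3 Lower Bounds for All Projection Methods

In this section $t=r=1$, $M=N$, $A=I$ and $u=\mathbf 1$, so that $n=2N$. The two sets are called $C$ and $Q$.

### 3.1 Deterministic methods

**Theorem 11** *Let $0<\varepsilon\le1/2$ and $0\le\delta\le\varepsilon/N$, and let $T\ge0$ be an integer with*

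$$T+1\le\frac1{640}\min\{N,\sqrt{N/\varepsilon}\}. \tag{24}$$

*For every deterministic projection method that stops after $T$ rounds, there are a packing polytope $C$ and a covering polytope $Q$ with $C\cap Q\ne\emptyset$ for which its output is not an $(\varepsilon,\delta)$-solution.*

**Proof.** In this proof put $R:=\max\{20,8\sqrt{\varepsilon N}\}$. By (24), $32R(T+1)\le N$. We rescale the cube to $[0,R+2]^N$, so that the absolute tolerance in (3) becomes $\delta(R+2)\le\varepsilon$. The sets are built while the method runs.

*Step 1: spikes.* Let $e^i$ be the $i$-th unit vector. A *spike with peak $i$* is a vector

$$a=Re^i+\rho,\qquad\|\rho\|_\infty\le1/4,\qquad\|\rho\|_2^2\le R/4.$$

We call $\rho$ its *remainder*. In each round we shall create two spikes and record two subgradients. At the end of the round one spike is *kept* and the other is *discarded*. Two more spikes are created after the last round.

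Let $U$ and $U'$ be the current sums of the remainders of the kept and of the discarded spikes, respectively. An index $l$ is *free* if it has not been a peak and $|U_l|,|U'_l|\le1/2$. We require every new spike to be supported on free indices. We also require it to be orthogonal to $\mathbf 1$, $U$, $U'$, all earlier spikes and all subgradients recorded so far. The first requirement implies

$$\|U\|_\infty\le3/4,\qquad\|U'\|_\infty\le3/4 \tag{25}$$

at all times.

We check that such spikes always exist. When a remainder $\rho$ is added to $U$, orthogonality gives $\langle U,\rho\rangle=-RU_i\le R/2$. So $\|U\|_2^2$ grows by at most $5R/4$ per round, and at most $5RT$ indices have $|U_l|>1/2$. The same holds for $U'$. The number of free indices is thus at least

$$N-10RT-2(T+1)>16R(T+1).$$

There are at most $4(T+1)$ orthogonality conditions. Lemma 14 in the Appendix, applied to the free indices with $\alpha=1/(4R)$, supplies the spike after multiplication by $R$.

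*Step 2: the answers.* For a query $F$ to $C$, put $\tilde F(p):=\min\{F(x)\mid0\le x\le p\}$. For a query to $Q$, take the minimum over the points $x\ge p$ of the cube instead. In both cases $\tilde F$ is convex and finite on the open cube.

To *answer from* a polytope $\Pi$ in the open cube means the following. We choose a minimizer $\bar p$ of $\tilde F$ over $\Pi$ and return the point $x$ at which $\tilde F(\bar p)$ is attained. We record a subgradient $g$ of $\tilde F$ at $\bar p$ such that

$$\langle g,p-\bar p\rangle\ge0 \tag{26}$$

for all $p\in\Pi$. It exists by the optimality of $\bar p$.

Start with $p^1:=\mathbf 1$. Round $s$ proceeds as follows.

1. Answer the query to $C$ from $\operatorname{conv}\{p^1,\dots,p^s\}$.
2. Create two spikes $a,a'$ and put $q^s:=p^s+(a+a')/2$.
3. Answer the query to $Q$ from $\operatorname{conv}\{q^1,\dots,q^s\}$, recording $g$.
4. Choose $p^{s+1}\in\{p^s+a,\ p^s+a'\}$ with $\langle g,p^{s+1}-q^s\rangle\ge0$. This is possible because $q^s$ is the midpoint of the two candidates. The spike used is kept and the other is discarded.

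All these points have components in $[1/4,R+7/4]$, so they lie in the open cube.

After the method has announced its output $\hat x$, create two further spikes $a$ and $a'$. In the *first instance* put $x^*:=p^{T+1}+a$, and in the *second* put $x^*:=p^{T+1}+a'$. In either instance, let $C$ consist of the points of the cube that lie below some point of $\operatorname{conv}\{p^1,\dots,p^T,x^*\}$. Let $Q$ consist of those that lie above some point of $\operatorname{conv}\{q^1,\dots,q^T,x^*\}$. Then $x^*\in C\cap Q$.

All answers are correct for both instances. Consider the query to $C$ in round $s$. The later points $p^{s'}$ and $x^*$ differ from $p^s$ by spikes orthogonal to the recorded subgradient. So (26) holds on the whole final convex hull. For the query to $Q$, inequality (26) holds at $p^{s+1}$ by item 4. The later points $q^{s'}$ and $x^*$ differ from $p^{s+1}$ by combinations of later spikes, so again (26) holds on the final hull. In both cases $\bar p$ minimizes $\tilde F$ over the final hull. The returned point is therefore the unique minimizer of $F$ over the final set.

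*Step 3: no output serves both instances.* Let $b$ be $\mathbf 1$ plus the sum of the $T$ discarded spikes. By (25), $b\ge0$. Orthogonality gives

$$\langle b,\mathbf 1\rangle=\langle b,p^s\rangle=\langle b,x^*\rangle=N,\qquad\langle b,q^s\rangle\ge N+\tfrac12(R-\tfrac14)^2\ge N+R^2/4.$$

Suppose that $\hat x$ is an $(\varepsilon,\delta)$-solution of both instances. In each of them there are then $p\in C$ and $q\in Q$ with

$$(1-\varepsilon)\hat x\le p+\varepsilon\mathbf 1,\qquad q\le(1+\varepsilon)\hat x+\varepsilon\mathbf 1. \tag{27}$$

Since $\langle b,p\rangle\le N$,

$$\langle b,q\rangle\le\Big(\frac{(1+\varepsilon)^2}{1-\varepsilon}+\varepsilon\Big)N\le(1+8\varepsilon)N.$$

The point $q$ lies above a convex combination of $q^1,\dots,q^T,x^*$. If $\lambda$ is the total weight of the $q^s$ in it, then $\lambda R^2/4\le8\varepsilon N$. So $\lambda\le1/2$ and $q\ge x^*/2$.

Let $i$ be the peak of the final spike $a$. In the first instance $q_i\ge R/2\ge10$, and (27) gives $\hat x_i>6$. In the second instance every point of $C$ has $i$-th component at most $2$, and (27) gives $\hat x_i\le5$. This contradiction completes the proof. ■

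Theorems 5 and 11 together establish (4).

### 3.2 Randomized and parallel methods

The sets just constructed depend on the answers given to one deterministic method. The next result uses a fixed distribution of sets. Here a round may contain many projections, provided that all of them are chosen before any is answered.

**Theorem 12** *Let $K\ge N$ and $m\ge1$ be integers with $N\ge57600\,m^3\lceil6\log K\rceil$, and let $0\le\delta\le1/N$. Consider a randomized projection method that uses at most $K$ projections in total, arranged in at most $m-1$ rounds. There are a packing polytope $C$ and a covering polytope $Q$ with $C\cap Q\neq\emptyset$ for which the method returns a $(1/2,\delta)$-solution with probability at most $3/K$.*

**Proof.** Put $\tau:=\lceil6\log K\rceil$, $k:=30m\tau$ and $\beta:=1/(960m)$. Choose disjoint sets of indices $B_1,\dots,B_m$, each of size $2k/\beta=57600m^2\tau$. Put each index of $B_s$ into $X_s$ with probability $2\beta$, and then each index of $X_s$ into $Y_s$ with probability $1/2$, all independently. Writing $x(B):=\sum_{l\in B}x_l$, define

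$$C:=\{x\in[0,1]^N\mid x(B_s)\le k\ \text{ and }\ x(Y_s)\le\tau,\ \ s=1,\dots,m\},$$

$$Q:=\Big\{x\in[0,1]^N\ \Big|\ x(X_s)+4\sum_{l<s}x(Y_l)\ge k-s\tau,\ \ s=1,\dots,m\Big\}.$$

For a fixed $x\in[0,1]^N$, each of the following events has probability at most $e^{-\tau/2}$.

(a) $|X_s\setminus Y_s|<k$. This is Chernoff's bound for a binomial variable with mean $2k$.

(b) $x(B_s)\le4k$ and $x(X_s)>\tau$. If $x(B_s)\le4k$, the mean of $x(X_s)$ is at most $8\beta k=\tau/4$. The mean of $e^{x(X_s)}$ is then at most $e^{(e-1)\tau/4}\le e^{\tau/2}$, and Markov's inequality applies.

(c) $x(X_s)-4x(Y_s)>\tau$, even conditionally on $X_s$. Indeed, $(e^{a/2}+e^{-3a/2})/2\le1$ for $0\le a\le1$. So the conditional mean of $\exp\big((x(X_s)-4x(Y_s))/2\big)$ is at most $1$.

Consider an *idealized run* of the method. In round $s$, projections onto $C$ ignore the constraints on $Y_s,\dots,Y_m$, and projections onto $Q$ use only its first $s$ constraints. If an answer is undefined, which can happen only in event (a), we return $0$.

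In this run the answers for $C$ in round $s$ are independent of the choices made in $B_s,\dots,B_m$. By (b), each of them lies in $C$, except with probability $me^{-\tau/2}$. The answers for $Q$ in round $s$ are independent of $Y_s$, given $X_s$. An answer that satisfies the $s$-th constraint and avoids (c) satisfies all later constraints too, and so lies in $Q$.

We may assume that the output $\hat x$ is nonnegative. In the idealized run it is independent of the choices made in $B_m$. We apply (b), with $s=m$, to the vector $x':=\min\{\mathbf 1,\frac32\hat x+\delta\mathbf 1\}$.

The probability that any of these exceptional events occurs, including (a), is at most $(Km+m+1)e^{-\tau/2}\le3/K$. Suppose that none occurs. Then the indicator vector of $k$ indices from each $X_s\setminus Y_s$ lies in $C\cap Q$. Every idealized answer minimizes its function over a superset of the true set and belongs to the true set. Hence the idealized run is the true run.

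If $\hat x$ were a $(1/2,\delta)$-solution, there would be $p\in C$ and $q\in Q$ with $q\le x'\le3p+4\delta\mathbf 1$. Then $x'(B_m)\le3k+4\le4k$, so $x'(X_m)\le\tau$. It would follow that

$$q(X_m)+4\sum_{l<m}q(Y_l)\le\tau+12(m-1)\tau+16<29m\tau=k-m\tau,$$

contrary to $q\in Q$. So, with probability at least $1-3/K$, the problem is consistent and the method fails. Averaging over the random sets yields one fixed pair $C,Q$ as claimed. ■

## 4 Relative accuracy in intensity-modulated radiation therapy

In the IMRT model of [8], $x$ is the vector of beam intensities, $A$ is the dose matrix and $Ax$ is the vector of voxel doses. The matrix is nonnegative. Given an upper bound $u$ on the intensities, we obtain (2) by omitting the voxels that no beam reaches and intersecting the sets with the two boxes.

Theorem 5 then applies to any consistent collection of convex delivery and dose constraints. It does not require them to be monotone, so convex smoothness constraints are allowed. Constraints on disjoint organs can be merged into one product set, and (9) then splits organ by organ. With one delivery set and one such dose set, $n=N+M$.

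Criterion (3) carries over to constraints on the equivalent uniform dose (EUD). The EUD of an organ $O$ is the power mean

$$\mathcal E(y)=\Big(|O|^{-1}\sum_{i\in O}y_i^\alpha\Big)^{1/\alpha},$$

which is nondecreasing and positively homogeneous. Let $x$ be an $(\varepsilon,\delta)$-solution. For an organ at risk, with $\alpha\ge1$ and the constraint $\mathcal E\le\mathcal E^{\max}$, the triangle inequality gives

$$\mathcal E(Ax)\le\frac{\mathcal E^{\max}+\delta\,\mathcal E(Au)}{1-\varepsilon}.$$

For a target, with $\alpha<0$ and the constraint $\mathcal E\ge\mathcal E^{\min}$, we get

$$\mathcal E(Ax+\delta Au)\ge\frac{\mathcal E^{\min}}{1+\varepsilon}.$$

Apart from the floor, every prescription is thus met to the same percentage, whatever its size, and no weights of importance have to be chosen.

The lower bounds of Section 3 concern arbitrary convex sets known only through projections. They do not exclude faster methods that use the explicit form of the clinical constraints.

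## 5 Conclusions

For consistent split feasibility problems with a nonnegative matrix and bounded nonnegative sets, componentwise relative accuracy $\varepsilon$ with a floor $0<\delta\le\varepsilon/n$ costs a deterministic projection method $\min\{n,\sqrt{n/\varepsilon}\}$ rounds in the worst case, up to logarithms. Separable Bregman projections onto the individual sets attain this bound. No other choice of Bregman functions improves it by more than a logarithmic factor.

Two questions remain open. For randomized methods and fixed $\varepsilon$, our bounds leave the exponent of $n$ between $1/3$ and $1/2$. We also do not know whether the barycenters in Algorithm 3 can be replaced by a computation of nearly linear cost per round.

## Appendix

We collect here the definitions and auxiliary results used above. The *Bregman distance* of a differentiable convex function $f$ is

$$D_f(a,b):=f(a)-f(b)-\langle\nabla f(b),a-b\rangle\ge0.$$

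It is additive in $f$ and does not change when an affine function is added to $f$. If $b$ minimizes $f$ over a convex set that contains $a$, then $\langle\nabla f(b),a-b\rangle\ge0$, that is,

$$f(a)\ge f(b)+D_f(a,b). \tag{28}$$

For positive numbers $a,b$, the *Kullback-Leibler distance* is $KL(a,b):=a\log(a/b)-a+b$. For positive vectors it is summed over the components. It is the Bregman distance of $a\log a$, whose second derivative is $1/a$. Taylor's formula therefore gives

$$KL(a,b)\ge\frac{(a-b)^2}{2\max\{a,b\}}. \tag{29}$$

The *barycenter* of a positive integrable log-concave function $\mu$ on $R^n$ is $\int\gamma\mu(\gamma)d\gamma/\int\mu(\gamma)d\gamma$. The following is Grünbaum's inequality for such functions.

**Lemma 13** *[16, Lemma 5.12] Every closed half-space that contains the barycenter of $\mu$ carries at least the fraction $1/e$ of the integral of $\mu$.*

The last lemma is a consequence of the coherence-reducing reweighting of Cohen *et al.* [9]. We include a direct proof.

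**Lemma 14** *Let $B$ be an $m\times d$ matrix and let $\alpha>0$ satisfy $m>d/\alpha$. Then there are an index $i$ and a vector $\rho\in R^m$ such that*

$$B^T(e^i+\rho)=0,\qquad\|\rho\|_\infty\le\alpha,\qquad\|\rho\|_2^2\le\alpha.$$

**Proof.** Let $b_l^T$ be the rows of $B$ and fix $\lambda>0$. For $\omega\in(0,1]^m$ put $\Sigma:=\lambda I+\sum_l\omega_lb_lb_l^T$. The function

$$\log\det\Sigma-\alpha\sum_l\log\omega_l$$

tends to $+\infty$ when any $\omega_l$ tends to $0$, so it has a minimizer $\omega$. Its derivative with respect to $\log\omega_l$ is $\tau_l-\alpha$, where $\tau_l:=\omega_lb_l^T\Sigma^{-1}b_l$. At the minimizer, therefore, $\tau_l\le\alpha$ for all $l$, with equality whenever $\omega_l<1$. Since $\sum_l\tau_l\le d<\alpha m$, some index $i$ has $\omega_i=1$.

Put $\rho_l:=-\omega_lb_l^T\Sigma^{-1}b_i$. The Cauchy-Schwarz inequality gives $|\rho_l|\le\sqrt{\tau_l\tau_i}\le\alpha$. Moreover,

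$$\|\rho\|_2^2\le\sum_l\omega_l(b_l^T\Sigma^{-1}b_i)^2\le b_i^T\Sigma^{-1}b_i\le\alpha.$$

Finally, $B^T(e^i+\rho)=\lambda\Sigma^{-1}b_i$, whose squared norm is at most $\lambda b_i^T\Sigma^{-1}b_i\le\lambda\alpha$. Let $\lambda\to0$ along a sequence on which $i$ is constant and $\rho$ converges. The limit has the required properties. ■
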